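# Higher-Order Sensitivity of Hölder Stable Smooth Nonlinear Programs in Almost Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-dimensional nonlinear program whose right-hand side moves along a ray $\sigma u$, assuming that the perturbed solutions exist and lie within $O(\sigma^{1/m})$ of a reference point. No constraint qualification, Lagrange multiplier, or second-order condition is required. The direction $u$ must avoid a semialgebraic cone of lower dimension, which contains no direction satisfying Gollan's hypothesis. For $C^k$ data, $k\ge m$, a finite subproblem gives the optimal value up to $o(\sigma^{(k+1-m)/m})$, a sharp order, together with the first terms of the nearly optimal paths. For $C^\infty$ data, the optimal value has a complete asymptotic expansion in powers of one root of $\sigma$, computed by a formal program. If this expansion is not constant, every solution of the formal program is the expansion of the exact solutions of a program with the same Taylor series.

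**Key Words.** Sensitivity, Hölder stability, nonlinear programming, degenerate multipliers, Puiseux series.

## 1. Introduction

We ask how the optimal value and the solutions of a smooth nonlinear program behave when its right-hand side is $\sigma u$ and $\sigma\searrow0$. When Lagrange multipliers exist, the first terms were found by Shapiro (Ref. 1), Gauvin and Janin (Ref. 2), Auslender and Cominetti (Ref. 3), and Bonnans, Ioffe, and Shapiro (Ref. 4). These works use second-order sufficiency conditions, together with a constraint qualification or the directional hypothesis of Gollan (Ref. 5).

Bonnans (Ref. 6, Theorem 3.3) treated programs without Lagrange multipliers. Under Gollan's hypothesis and a weak second-order condition, he showed that a quadratically constrained subproblem gives the term in $\sigma^{1/2}$ of the value and of the nearly optimal paths. He also noted that this subproblem may have parasitic solutions, which correspond to no exact solution. The theory was later carried to cone constraints in Banach spaces (Refs. 7–9); in the absence of multipliers, it again yields the square-root term. Arutyunov and Izmailov (Refs. 10, 11) obtained estimates and asymptotics under relaxed regularity conditions involving second derivatives of the constraints. Gfrerer and Klatte (Ref. 12) obtained Hölder estimates for disjunctive constraints. Puiseux expansions are known for analytic data; see Coulomb, Filar, and Szczechla (Ref. 13). For $C^\infty$ data, however, even the first term can fail to exist (Example 5.3).

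We improve Theorem 3.3 of Ref. 6 in three respects.

First, we weaken its hypotheses. The second-order condition is replaced by Hölder stability of the solutions with any exponent $1/m$. Gollan's hypothesis is replaced by $u\notin\Sigma_m$, where $\Sigma_m$ is a semialgebraic cone of measure zero containing no Gollan direction. These two assumptions are made in all our theorems.

Second, we expand the value as far as the smoothness of the data permits. For $m=2$ and $C^3$ data, as in Ref. 6, its variation is $a\sigma^{1/2}+b\sigma+o(\sigma)$. For $C^\infty$ data, there is a complete expansion whose exponents have a common denominator.

Third, for $C^\infty$ data and a nonconstant expansion of the value, we determine exactly which expansions of the solutions are compatible with the Taylor series of the data. In any bounded set, all other first terms are eliminated at a finite order.

To our knowledge, the last two results are new even under the hypotheses of Ref. 6. The cone $\Sigma_m$ is modeled on the generalized critical values of Kurdyka, Orro, and Simon (Ref. 14) and on Kuo's condition for sufficiency of jets (Ref. 15). Semialgebraic Sard theorems were applied to the regularity of constraints in Refs. 16 and 17. The passage to infinite order uses a theorem of Lipshitz and Robinson (Ref. 18).

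Section 2 introduces $\Sigma_m$ and proves an error bound. Sections 3 and 4 deal with $C^k$ and $C^\infty$ data, respectively. Section 5 contains three examples.

## 2. Preliminaries

Let $I=\{1,\dots,q\}$, $J=\{q+1,\dots,p\}$, and $K=\{y\in\mathbb R^p;\ y_I\le0,\ y_J=0\}$. We consider

$$(\mathrm P(u))\qquad \min f(x),\quad\text{s.t. } x\in\mathbb R^n,\quad g(x)-u\in K,$$

with feasible set $F(u)$ and solution set $S(u)$. The reference point is $0\in F(0)$, and $f(0)=0$. Norms are Euclidean. For a fixed direction $u$, put

$$v(\sigma)=\inf\mathrm P(\sigma u),\qquad r(x,\sigma)=\operatorname{dist}(g(x)-\sigma u,K).$$

Throughout, $m\ge1$ is an integer, $f$ and $g$ are at least $C^m$, and $T_k$ denotes the Taylor polynomial of degree $k$ at $0$. Our stability hypothesis is that, for some $M>0$ and all small $\sigma>0$,

$$(\mathrm H_m)\qquad \emptyset\ne S(\sigma u)\subset\{x;\ \|x\|\le M\sigma^{1/m}\}.$$

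The normal cone to $K$ at $y\in K$ is $N_K(y)=\{\lambda;\ \lambda_I\ge0,\ \lambda_iy_i=0 \text{ for } i\in I\}$. We set

$$K_0=\{y;\ y_J=0,\ y_i\le0\text{ if } i\in I\text{ and } g_i(0)=0\},$$

$$\Lambda_0=\{\lambda\in N_K(g(0));\ \lambda\ne0,\ g'(0)^T\lambda=0\},$$

$$\Lambda_1=\{\lambda\in N_K(g(0));\ \nabla f(0)+g'(0)^T\lambda=0\}.$$

For comparison, we recall two conditions used in Ref. 6. Gollan's hypothesis is

$$\lambda^Tu>0,\qquad\text{for all }\lambda\in\Lambda_0.\tag{1}$$

The weak second-order condition asks that, for each $d\neq0$ with $\nabla f(0)^Td\le0$ and $g'(0)d\in K_0$,

$$d^T\nabla^2(\lambda_0f+\lambda^Tg)(0)\,d>0,\quad\text{for some }\lambda_0\in\{0,1\},\ \lambda\in\Lambda_{\lambda_0}.\tag{2}$$

No direction satisfies (1) when the gradients of the equality constraints are dependent.

We use the following standard facts (Refs. 19, 20).

(S1) First-order formulas with semialgebraic data define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection. Each point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set.

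(S2) A semialgebraic function of $\sigma$ is, for small $\sigma>0$, the sum of a convergent Puiseux series, which can be differentiated termwise. In particular, if it tends to $0$ along one sequence $\sigma_j\searrow0$, it tends to $0$ as $\sigma\searrow0$.

(S3) Semialgebraic maps are $C^1$ almost everywhere. The members of a semialgebraic family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

Let $\Sigma_m$ be the set of $u\in\mathbb R^p$ for which there exist $R>0$, sequences $\sigma_j\searrow0$ and $u^j\to u$, points $x^j\in F(\sigma_ju^j)$, and unit vectors $\lambda^j$ such that

$$\|x^j\|\le R\sigma_j^{1/m},\qquad \lambda^j\in N_K(g(x^j)-\sigma_ju^j),\qquad \sigma_j^{1/m-1}g'(x^j)^T\lambda^j\to0.\tag{3}$$

**Lemma 2.1.**

(i) The set $\Sigma_m$ depends on $g$ only through $T_mg$.

(ii) It is a semialgebraic cone of dimension less than $p$.

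(iii) Each $u\in\Sigma_m$ is orthogonal to some element of $\Lambda_0$. In particular, (1) implies $u\notin\Sigma_m$.

**Proof.** (i) Let $h$ be $C^m$ with $T_mh=T_mg$. Along a sequence satisfying (3),

$$h(x^j)-g(x^j)=o(\sigma_j),\qquad h'(x^j)-g'(x^j)=o(\sigma_j^{1-1/m}).$$

Hence (3) holds for $h$, with $u^j+(h(x^j)-g(x^j))/\sigma_j$ in place of $u^j$. From now on, we may assume that $g$ is a polynomial.

(ii) The set $\Sigma_m$ is semialgebraic by (S1), and rescaling $\sigma_j$ shows that it is a cone. It remains to show that it has measure zero. For a nonempty index set $A$, an integer $R\geq1$, and $w\in\mathbb R^A$, put

$$\Phi_\sigma(d)=\sigma^{-1}g_A(\sigma^{1/m}d),$$

$$e(w,\sigma)=\min\{\|\Phi_\sigma(d)-w\|+\|\Phi_\sigma'(d)^T\mu\|;\ \|d\|\le R,\ \mu\in\mathbb R^A,\ \|\mu\|=1\}.$$

Let $Z_{A,R}$ be the semialgebraic set of $w$ such that $e(w,\sigma)\to0$ as $\sigma\searrow0$. In (3), we may assume that all $\lambda^j$ have the same support $A$. Then $g_A(x^j)=\sigma_ju^j_A$, and (S2) gives $u_A\in Z_{A,R}$ for some integer $R$. There are countably many pairs $(A,R)$, so it suffices to prove that each $Z_{A,R}$ has empty interior.

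Suppose that $Z_{A,R}$ contains a closed cube $W$ of positive volume. Since $e$ is 1-Lipschitz in $w$,

$$\varepsilon(\sigma):=\max_{w\in W}e(w,\sigma)\to0.$$

Select minimizers $d,\mu$ semialgebraically in $(w,\sigma)$, and put $b=\Phi_\sigma(d)-w$. Then $\|d\|\le R$ and $\|b\|\le\varepsilon(\sigma)$. Applying (S3) on segments parallel to the axes, and then Fubini's theorem, we obtain

$$\int_W\|D_wd\|\,dw\le C,\qquad\int_W\|D_wb\|\,dw\le C\varepsilon(\sigma),$$

with $C$ independent of $\sigma$. For each $\sigma$ and almost every $w$, we have $\mathrm{Id}=\Phi_\sigma'(d)D_wd-D_wb$. Multiplying on the left by $\mu^T$ gives

$$1\le\varepsilon(\sigma)\|D_wd\|+\|D_wb\|.$$

Thus $\operatorname{vol}W\le2C\varepsilon(\sigma)\to0$, a contradiction.

(iii) We may assume that $\lambda^j\to\bar\lambda$ in (3). Passing to the limit gives $\bar\lambda\in\Lambda_0$. Apply curve selection to the variables $\sigma_j,x^j,u^j,\lambda^j$ and the last expression in (3). This yields semialgebraic functions $x(\sigma)$, $w(\sigma)\to u$, and $\lambda(\sigma)\to\bar\lambda$ with the same properties as the sequences. For small $\sigma$, the support $A$ of $\lambda(\sigma)$ is constant and $g_A(x(\sigma))=\sigma w_A(\sigma)$. Differentiation gives

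$$\lambda^T(w+\sigma\dot w)=\lambda^Tg'(x)\dot x.$$

By (S2), $\sigma\dot w\to0$ and $\dot x=O(\sigma^{1/m-1})$. The right-hand side tends to zero by (3), so $\bar\lambda^Tu=0$. □

The next error bound follows from the usual variational argument of Ekeland type.

**Lemma 2.2.** Let $u\notin\Sigma_m$ and $R>0$. There exist $c,\eta>0$ such that

$$\operatorname{dist}(x,F(\sigma u))\le c\,\sigma^{1/m-1}r(x,\sigma)$$

whenever $0<\sigma<\eta$, $\|x\|\le R\sigma^{1/m}$, and $r(x,\sigma)\le\eta\sigma$.

**Proof.** Suppose that $r(y,\sigma)>0$. The projection of $g(y)-\sigma u$ on $K$ can be written $g(y)-\sigma w$, with $\|w-u\|=r(y,\sigma)/\sigma$. The function $r(\cdot,\sigma)$ is differentiable at $y$, with gradient $g'(y)^T\lambda$ for a unit vector $\lambda\in N_K(g(y)-\sigma w)$. Since $u\notin\Sigma_m$, there is therefore $\delta>0$ such that

$$\|\nabla_yr(y,\sigma)\|\ge2\delta\sigma^{1-1/m}\tag{4}$$

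whenever $\sigma<\delta$, $\|y\|\le(R+1)\sigma^{1/m}$, and $0<r(y,\sigma)\le\delta\sigma$.

Take $\eta=\delta/2$. Given $x$ and $\sigma$ as in the statement, let $y$ minimize the coercive function $r(\cdot,\sigma)+\delta\sigma^{1-1/m}\|\cdot-x\|$. Then

$$r(y,\sigma)\le r(x,\sigma),\qquad\|y-x\|\le\delta^{-1}\sigma^{1/m-1}r(x,\sigma)\le\sigma^{1/m}.$$

If $r(y,\sigma)>0$, minimality gives $\|\nabla_yr(y,\sigma)\|\le\delta\sigma^{1-1/m}$, contrary to (4). Hence $y\in F(\sigma u)$. □

Hypothesis $(\mathrm H_m)$ can be checked by means of a growth condition of integer order $\ell\geq1$: for some $c>0$,

$$\max\{f(x),\operatorname{dist}(g(x),K)\}\ge c\|x\|^\ell,\qquad\text{for } x\text{ near }0.\tag{5}$$

**Lemma 2.3.** Assume that $S(\sigma u)$ is nonempty for small $\sigma>0$ and that its elements tend to $0$ as $\sigma\searrow0$.

(i) If (5) holds and $\operatorname{dist}(0,F(\sigma u))=O(\sigma^{1/\nu})$ for an integer $\nu\ge1$, then $(\mathrm H_{\ell\nu})$ holds.

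(ii) Conditions (1) and (5) imply $(\mathrm H_\ell)$.

(iii) For $C^2$ data, (2) implies (5) with $\ell=2$. Thus (1) and (2) imply $(\mathrm H_2)$.

**Proof.** (i) For $x\in S(\sigma u)$, we have $f(x)\le O(\sigma^{1/\nu})$ and $\operatorname{dist}(g(x),K)\le\sigma\|u\|$. Now apply (5).

(ii) By Ref. 6, Lemma 2.1, condition (1) gives $\bar d$ with $g'(0)\bar d-u\in K_0$. Hence $r(\sigma\bar d,\sigma)=o(\sigma)$. Lemmas 2.1(iii) and 2.2, with $m=1$, show that (i) applies with $\nu=1$.

(iii) Otherwise, there are nonzero $x^j\to0$ at which the left-hand side of (5) is $o(\|x^j\|^2)$. A limit point $d$ of $x^j/\|x^j\|$ satisfies $\nabla f(0)^Td\le0$ and $g'(0)d\in K_0$. For every $\lambda_0\in\{0,1\}$ and $\lambda\in\Lambda_{\lambda_0}$,

$$\lambda_0f(x^j)+\lambda^Tg(x^j)\le o(\|x^j\|^2).$$

Taylor's formula then contradicts (2). □

## 3. The Case of $C^k$ Data

In this section, $f$ and $g$ are $C^k$, with $k\ge m$. Put

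$$\theta_k=(k+1-m)/m,\qquad\text{so that } 1/m\le\theta_k\le k/m.$$

An *arc* is a finite sum $\xi(\sigma)=\sum_\rho\sigma^\rho d_\rho$, with $d_\rho\in\mathbb R^n$ and rational exponents $\rho\in[1/m,k/m]$. Its *direction* is $d_{1/m}$, which may be zero. We write $[\,\cdot\,]_\rho$ for the sum of the terms of exponent at most $\rho$. Finite real sums of powers of $\sigma$ are totally ordered by their values for small $\sigma>0$, that is, lexicographically. Consider the following problem over arcs:

$$(\mathrm{SP}_k(u))\qquad\min_\xi\ [T_kf(\xi)]_{\theta_k},\quad\text{s.t. }\operatorname{dist}(T_kg(\xi(\sigma))-\sigma u,K)=o(\sigma^{k/m}).$$

The constraint says that $[T_kg_i(\xi)-\sigma u_i]_{k/m}$ is zero for $i\in J$ and lexicographically nonpositive for $i\in I$. Let $D_k$ be the set of directions of the solutions of $\mathrm{SP}_k(u)$.

**Theorem 3.1.** Let $f,g$ be $C^k$, $k\ge m$. Assume $(\mathrm H_m)$ and $u\notin\Sigma_m$.

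(i) Problem $\mathrm{SP}_k(u)$ has a solution, and its optimal cost $V_k$ satisfies

$$v(\sigma)=V_k(\sigma)+o(\sigma^{\theta_k}).$$

(ii) If $\sigma_j\searrow0$, $x^j\in F(\sigma_ju)$, $f(x^j)=v(\sigma_j)+o(\sigma_j^{\theta_k})$, and $\sigma_j^{-1/m}x^j\to d$, then $d\in D_k$.

(iii) For each feasible arc $\xi$, there is a path $y(\sigma)=\xi(\sigma)+o(\sigma^{\theta_k})$ with $y(\sigma)\in F(\sigma u)$. If $\xi$ solves $\mathrm{SP}_k(u)$, then $f(y(\sigma))=v(\sigma)+o(\sigma^{\theta_k})$.

(iv) The set $D_k$ is closed and semialgebraic. There is an integer $N$, depending only on $n,p,m,k$, such that $V_k$ and $D_k$ are unchanged when the exponents of the arcs are restricted to multiples of $1/N$.

**Proof.** Write $\theta=\theta_k$.

(a) If $\xi$ is a feasible arc, Taylor's formula gives $r(\xi(\sigma),\sigma)=o(\sigma^{k/m})$. Since $k\ge m$, Lemma 2.2 applies and gives $y(\sigma)\in F(\sigma u)$ with $y(\sigma)-\xi(\sigma)=o(\sigma^\theta)$. Hence

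$$v(\sigma)\le f(y(\sigma))=[T_kf(\xi)]_\theta+o(\sigma^\theta).\tag{6}$$

(b) Define the semialgebraic function

$$w(\sigma)=\min\{T_kf(z);\ T_kg(z)-\sigma u\in K,\ \|z\|\le(M+1)\sigma^{1/m}\}.$$

A point $x(\sigma)\in S(\sigma u)$ violates the first constraint by $o(\sigma^{k/m})$. By Lemma 2.1(i), Lemma 2.2 also applies to $T_kg$. It gives a point $x(\sigma)+o(\sigma^\theta)$ satisfying the first constraint. This point satisfies the second one as well, because $\theta\ge1/m$. Thus $w$ is well defined for small $\sigma$, and $w\le v+o(\sigma^\theta)$.

Choose a semialgebraic minimizer $z(\sigma)$ and truncate its Puiseux series to $\xi^*=[z]_{k/m}$. Since $\xi^*-z=o(\sigma^{k/m})$, the arc $\xi^*$ is feasible, and

$$[T_kf(\xi^*)]_\theta=w(\sigma)+o(\sigma^\theta)\le v(\sigma)+o(\sigma^\theta).$$

The costs of arcs contain only exponents at most $\theta$. Comparison with (6) therefore shows that $\xi^*$ is optimal and that $v$, $w$, and $V_k$ differ by $o(\sigma^\theta)$. This proves (i) and (iii).

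(c) For $d\in\mathbb R^n$, let $e(d,\sigma)$ be the minimum over $z\in\mathbb R^n$ of

$$\|\sigma^{-1/m}z-d\|+\sigma^{-k/m}\operatorname{dist}(T_kg(z)-\sigma u,K)+\sigma^{-\theta}|T_kf(z)-w(\sigma)|,$$

and let $z(d,\sigma)$ be a semialgebraic minimizer. If $d$ is the direction of a solution $\xi$, the choice $z=\xi(\sigma)$ shows that $e(d,\sigma)\to0$. Conversely, if $e(d,\sigma)\to0$, then $[z(d,\cdot)]_{k/m}$ is a solution with direction $d$. Hence

$$D_k=\{d;\ e(d,\sigma)\to0\text{ as }\sigma\searrow0\}.\tag{7}$$

In the situation of (ii), the choice $z=x^j$ gives $e(d,\sigma_j)\to0$. By (S2) and (7), $d\in D_k$.

(d) By (7), $D_k$ is semialgebraic. It is closed because $e$ is 1-Lipschitz in $d$. The selection $z$ in (c) can be made semialgebraic jointly in $\sigma,d,u,M$ and the coefficients of $T_kf,T_kg$. Each component of $z(d,\cdot)$ then satisfies a nontrivial polynomial equation in $(\sigma,z_i)$, of degree at most some $\Delta=\Delta(n,p,m,k)$. By the Newton–Puiseux theorem, its exponents are multiples of $1/\Delta!$. Thus each $d\in D_k$ is the direction of a solution with such exponents, which proves (iv). □

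By (iv), $\mathrm{SP}_k(u)$ is a lexicographic semialgebraic problem in finitely many real variables. By (ii) and (iii), $D_k$ is exactly the set of first terms of the $o(\sigma^{\theta_k})$-optimal paths. In particular,

$$D_m\supset D_{m+1}\supset\dots\supset D_k.$$

We now specialize to $m=2$. Put $Q(d)=\frac12g''(0)(d,d)$ and

$$K(d)=\{y;\ y_J=0,\ y_i\le0\text{ if } i\in I\text{ and } g_i(0)=g_i'(0)d=0\},$$

and consider

$$\min_{d^0,d^1}\nabla f(0)^Td^0,\quad\text{s.t. } g'(0)d^0\in K_0,\quad g'(0)d^1+Q(d^0)-u\in K(d^0).\tag{8}$$

**Corollary 3.1.** Let $f,g$ be $C^3$ and $m=2$. Assume $(\mathrm H_2)$ and $u\notin\Sigma_2$. Then (8) has a finite value $a$, the set of components $d^0$ of its solutions is $D_2$, and

$$v(\sigma)=a\sigma^{1/2}+b\sigma+o(\sigma),$$

where $b$ is the coefficient of $\sigma$ in $V_3$.

**Proof.** If $(d^0,d^1)$ is feasible for (8), then $\xi=\sigma^{1/2}d^0+\sigma d^1$ is feasible for $\mathrm{SP}_2(u)$, and $r(\xi(\sigma),\sigma)=O(\sigma^{3/2})$. Conversely, let $\xi$ be feasible for $\mathrm{SP}_2(u)$, with direction $d^0$. Then $g'(0)d^0\in K_0$ and

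$$\operatorname{dist}\big(\sigma^{-1}g'(0)(\xi-\sigma^{1/2}d^0)+Q(d^0)-u,\ K(d^0)\big)\to0.$$

As in Ref. 6, the closedness of the polyhedral cone $K(d^0)+\operatorname{Im}g'(0)$ gives $d^1$ such that $(d^0,d^1)$ is feasible for (8). The cost of $\xi$ is $\sigma^{1/2}\nabla f(0)^Td^0$. By Theorem 3.1, this proves the assertions on (8), and $v(\sigma)=a\sigma^{1/2}+o(\sigma^{1/2})$. Applying Lemma 2.2 to the arc built from a solution of (8), we also get $v(\sigma)\le a\sigma^{1/2}+O(\sigma)$.

For the reverse inequality, let $x\in S(t^2u)$ with $t>0$ small. Then $\operatorname{dist}(g'(0)x,K_0)=O(t^2)$. By Hoffman's error bound for linear inequalities, $x=td^0+t^2d^1$, where $g'(0)d^0\in K_0$ and $d^0,d^1$ are bounded independently of $t$. Taylor's formula gives

$$\operatorname{dist}\big(t^{-1}g'(0)d^0+g'(0)d^1+Q(d^0)-u,\ K_0\big)=O(t).$$

Replacing $t^{-1}$ by $s^{-1}$, with $0<s\le t$, adds an element of $K_0$ and so does not increase this distance. Hence $r(sd^0+s^2d^1,s^2)=O(ts^2)$, uniformly in $s$. Lemma 2.2 yields

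$$v(s^2)\le s\nabla f(0)^Td^0+O(ts).$$

Dividing by $s$ and letting $s\searrow0$, we obtain $a\le\nabla f(0)^Td^0+O(t)$. Therefore

$$v(t^2)=t\nabla f(0)^Td^0+O(t^2)\ge at-O(t^2).$$

Thus $v(\sigma)=a\sigma^{1/2}+O(\sigma)$. Since $\theta_3=1$, Theorem 3.1 also gives $v=V_3+o(\sigma)$, and the only possible exponents in $V_3$ are $1/2$ and $1$. □

**Remark 3.1.**

(i) Assume the hypotheses of Theorem 3.3 of Ref. 6, where solvability of the perturbed problems is understood. Lemmas 2.1 and 2.3 give $u\notin\Sigma_2$ and $(\mathrm H_2)$. The subproblem of Ref. 6 amounts to (8) with the extra conditions $d^0\ne0$ and $\nabla f(0)^Td^0\le0$. These hold at every solution, since $a<0$ by Theorem 3.1 of that paper. Bonnans's theorem is therefore contained in the case $k=m=2$.

(ii) The exponent $\theta_k$ is sharp for every $k\ge m$. For $0<\varepsilon<1$, minimize $-x$ over $x\in\mathbb R$, subject to $x^m+|x|^{k+\varepsilon}\le\sigma$. The data are $C^k$, conditions (1) and $(\mathrm H_m)$ hold, and $V_k=-\sigma^{1/m}$. On the other hand,

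$$v(\sigma)-V_k(\sigma)=(1/m+o(1))\,\sigma^{\theta_k+\varepsilon/m}.$$

## 4. The Case of $C^\infty$ Data

Now let $f,g$ be $C^\infty$, with Taylor series $\hat f,\hat g$ at $0$, possibly divergent. Theorem 3.1 applies for every $k\ge m$. It leaves open whether the denominators in $V_k$ stay bounded and whether the sets $D_k$ stop decreasing.

Let $\mathcal R=\bigcup_N\mathbb R((\sigma^{1/N}))$ be the real closed field of formal Puiseux series, where a series is positive if its first nonzero coefficient is positive. For $\xi\in\mathcal R^n$, let $\operatorname{ord}\xi$ be its least exponent, with $\operatorname{ord}0=\infty$, and let $\|\xi\|\in\mathcal R$ be its Euclidean norm. We write $y(\sigma)\sim\xi$ if $y(\sigma)=[\xi]_\ell+o(\sigma^\ell)$ for all $\ell$. A function of $\sigma$ is *flat* if it is $O(\sigma^\ell)$ for all $\ell$. The formal program is

$$(\mathrm{SP}_\infty(u))\qquad\min\hat f(\xi),\quad\text{s.t. }\xi\in\mathcal R^n,\quad\operatorname{ord}\xi\ge1/m,\quad\hat r(\xi)=0,$$

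where

$$\hat r(\xi)=\sum_{i\in I}\max\{0,\hat g_i(\xi)-\sigma u_i\}+\sum_{i\in J}|\hat g_i(\xi)-\sigma u_i|.$$

Let $\hat S$ be its solution set, and let $D_\infty$ be the set of coefficients of $\sigma^{1/m}$ in the elements of $\hat S$. For real $R>0$, put $B_R=\{\xi\in\mathcal R^n;\ \|\xi\|\le R\sigma^{1/m}\}$.

Lipshitz and Robinson (Ref. 18, Corollary 3.15) proved the following. The ordered field of real Puiseux series in $t$, expanded by the functions on the cubes $[-t,t]^n$, $n\geq1$, given by all real formal power series, is o-minimal. We take $t=\sigma^{1/(2m)}$, so that $B_R\subset[-t,t]^n$. Then $\hat f$ and $\hat r$ are definable on $B_R$ in this structure. They are also continuous, since $\operatorname{ord}(\hat f(\xi)-\hat f(\zeta))\ge\operatorname{ord}(\xi-\zeta)$, and likewise for $\hat g$.

**Lemma 4.1.**

(i) A continuous definable function attains its minimum on each nonempty closed definable subset of $B_R$.

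(ii) Let $e\ge0$ be continuous and definable on $B_R$, and let $\ell$ be an integer. There is an integer $L$ such that, for each $\xi\in B_R$ with $\operatorname{ord}e(\xi)\ge L$, some $\zeta\in B_R$ satisfies $e(\zeta)=0$ and $\operatorname{ord}(\xi-\zeta)>\ell$.

**Proof.** In an o-minimal expansion of a real closed field, continuous definable maps send closed bounded definable sets to closed bounded sets (Ref. 20, Chapter 6). Together with o-minimality, this gives (i).

For (ii), consider the set of $\xi\in B_R$ such that $\|\xi-\zeta\|\ge\sigma^{\ell+1}$ for every zero $\zeta$ of $e$. It is closed and definable, and $e>0$ on it. If it is empty, any $L$ will do. Otherwise, $e$ has a positive minimum on it by (i), and we take $L$ larger than the order of this minimum. □

**Theorem 4.1.** Let $f,g$ be $C^\infty$. Assume $(\mathrm H_m)$ and $u\notin\Sigma_m$.

(i) Problem $\mathrm{SP}_\infty(u)$ has a solution, and its optimal cost $\hat v$ satisfies $v(\sigma)\sim\hat v$. In particular, there are an integer $N$ and real numbers $a_j$ such that

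$$v(\sigma)\sim\sum_{j\ge1}a_j\sigma^{j/N}.$$

(ii) For each $\xi\in\hat S$, there is a path $y(\sigma)\in F(\sigma u)$ such that $y(\sigma)\sim\xi$ and $f(y(\sigma))-v(\sigma)$ is flat.

(iii) For each $R>0$, the sets $D_k$ and $D_\infty$ coincide in the ball $\|d\|\le R$ for all large $k$. Every limit point of $\sigma^{-1/m}x(\sigma)$, with $x(\sigma)\in S(\sigma u)$, belongs to $D_\infty$.

(iv) Let $\pi\in\mathcal R^n$ have finitely many terms, and let $\rho$ be rational. If $x^j=\pi(\sigma_j)+o(\sigma_j^\rho)$ for some $\sigma_j\searrow0$ and $x^j\in S(\sigma_ju)$, then $[\pi]_\rho=[\xi]_\rho$ for some $\xi\in\hat S$.

(v) If $\hat S$ is finite, with paths $y^1,\dots,y^s$ as in (ii), then

$$\max_{x\in S(\sigma u)}\min_i\|x-y^i(\sigma)\|$$

is flat. In particular, if $\hat S=\{\xi\}$, every selection $x(\sigma)\in S(\sigma u)$ satisfies $x(\sigma)\sim\xi$.

**Proof.** (a) Let $\xi$ be feasible for $\mathrm{SP}_\infty(u)$, with exponents in $N^{-1}\mathbb Z$. Borel's lemma gives a $C^\infty$ curve $\gamma$ with $\gamma(\sigma^{1/N})\sim\xi$. Then $g(\gamma(\sigma^{1/N}))\sim\hat g(\xi)$, so $r(\gamma(\sigma^{1/N}),\sigma)$ is flat. By Lemma 2.2, there is $y(\sigma)\in F(\sigma u)$ such that

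$$y(\sigma)-\gamma(\sigma^{1/N})\text{ is flat},\qquad f(y(\sigma))\sim\hat f(\xi).\tag{9}$$

Since $v(\sigma)\le f(y(\sigma))$, Theorem 3.1(i) yields

$$V_k\le[\hat f(\xi)]_{\theta_k},\qquad\text{for all } k\ge m.\tag{10}$$

(b) Every solution $\xi^k$ of $\mathrm{SP}_k(u)$, viewed in $\mathcal R^n$, satisfies

$$\operatorname{ord}\hat r(\xi^k)>k/m,\qquad\operatorname{ord}(\hat f(\xi^k)-V_k)>\theta_k.\tag{11}$$

Fix a limit point $d$ of $\sigma^{-1/m}x(\sigma)$, where $x(\sigma)\in S(\sigma u)$. Then $\|d\|\le M$. By Theorem 3.1(ii), we may choose every $\xi^k$ with direction $d$, hence in $B_{M+1}$.

Let $R\ge M+1$, and let $\ell$ be an integer. By (11) and Lemma 4.1(ii) with $e=\hat r$, for all large $k$ there is a feasible $\zeta^k\in B_R$ with $\operatorname{ord}(\xi^k-\zeta^k)>\ell$. The feasible part of $B_R$ is thus nonempty. By Lemma 4.1(i), $\hat f$ attains a minimum $\hat v_R$ on it. Using (10) and (11), we obtain, for large $k$,

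$$V_k\le[\hat v_R]_{\theta_k},\qquad\hat v_R\le\hat f(\zeta^k),\qquad\operatorname{ord}(\hat f(\zeta^k)-V_k)>\ell.$$

Hence $\operatorname{ord}(\hat v_R-V_k)>\ell$ for large $k$. As $\ell$ is arbitrary, Theorem 3.1(i) gives $v\sim\hat v_R$.

Asymptotic expansions are unique, so $\hat v_R$ does not depend on $R$. Every feasible point lies in some $B_R$, so this common value is the minimum $\hat v$ of $\mathrm{SP}_\infty(u)$. This proves (i), and (ii) follows from (9). Moreover, $V_k=[\hat v]_{\theta_k}$.

(c) By (ii) and Theorem 3.1(ii), $D_\infty\subset D_k$ for all $k$. Put

$$e=\hat r+|\hat f-\hat v|.$$

The zeros of $e$ in any ball $B_R$ are the elements of $\hat S$ in that ball. A solution $\xi^k$ of $\mathrm{SP}_k(u)$ whose direction has norm at most $R$ lies in $B_{R+1}$, and $\operatorname{ord}e(\xi^k)>\theta_k$ by (11). Apply Lemma 4.1(ii) on $B_{R+1}$, with $\ell=1$. As soon as $\theta_k\ge L$, every such $\xi^k$ has the same direction as an element of $\hat S$. This proves the first part of (iii). The second part follows from Theorem 3.1(ii), with $R=M$.

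(d) Let $Z_k(\sigma)$ be the compact set of $z\in\mathbb R^n$ such that $\|z\|\le M\sigma^{1/m}$ and

$$\operatorname{dist}(T_kg(z)-\sigma u,K)+|T_kf(z)-V_k(\sigma)|\le\sigma^{\theta_k}.$$

This is a semialgebraic family. By Taylor's formula and Theorem 3.1(i), $S(\sigma u)\subset Z_k(\sigma)$ for small $\sigma$. The Puiseux series $\zeta$ of any semialgebraic selection of $Z_k$ lies in $B_{M+1}$ and satisfies $\operatorname{ord}e(\zeta)\ge\theta_k$. Given an integer $\ell$, Lemma 4.1(ii) allows us to fix $k$ such that every such $\zeta$ satisfies

$$[\zeta]_\ell=[\xi]_\ell,\qquad\text{for some }\xi\in\hat S.\tag{12}$$

To prove (iv), take $\ell\ge\rho$ and select $z(\sigma)\in Z_k(\sigma)$ nearest to $\pi(\sigma)$. The semialgebraic function $\sigma^{-\rho}\|z(\sigma)-\pi(\sigma)\|$ tends to zero along $\sigma_j$. By (S2), $[\zeta]_\rho=[\pi]_\rho$, and (12) gives the result.

To prove (v), select $z(\sigma)\in Z_k(\sigma)$ farthest from the finite set $\{[\xi]_\ell(\sigma);\ \xi\in\hat S\}$. By (12), this largest distance is $o(\sigma^\ell)$. The quantity in (v) is therefore $o(\sigma^\ell)$ for every $\ell$. □

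We now prove a converse to (iii) and (iv): when $\hat v\ne0$, no element of $\hat S$ can be excluded on the basis of derivatives at the reference point.

**Theorem 4.2.** Assume the hypotheses of Theorem 4.1 and $\hat v\ne0$. For each $\xi\in\hat S$, there is a $C^\infty$ function $\varphi\ge0$, with zero Taylor series at $0$, such that the problem

$$\min f(x)+\varphi(x),\quad\text{s.t. } x\in F(\sigma u),\tag{13}$$

has solutions for all small $\sigma>0$, and every selection of its solutions satisfies $x(\sigma)\sim\xi$.

**Proof.** (a) Take $N,\gamma,y$ as in (9). Write $\hat v=\hat f(\xi)=c\sigma^{\nu/N}+\cdots$, with $c\ne0$ and $\nu\ge1$ an integer. Choose $\sigma_0>0$ such that $y$ is defined and bounded on $(0,\sigma_0]$, and

$$|f(y(\tau))|\ge\tfrac12|c|\,\tau^{\nu/N},\qquad0<\tau\le\sigma_0.\tag{14}$$

The closure $Y$ of $y((0,\sigma_0])$ is compact and contains $0$. The function $\delta(\sigma)=f(y(\sigma))-v(\sigma)\ge0$ is flat. For large $j$, define positive numbers $\alpha_j,\beta_j,\rho_j$ by

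$$\alpha_j=2^{-j^2}+\sup_{0<\sigma\le2^{-j}}\delta(\sigma)=2^{-j\beta_j^2},\qquad\rho_j=2^{-j\beta_j}.$$

Flatness of $\delta$ gives $\beta_j\to\infty$.

Let $\chi_j$ be the indicator function of $\{x;\ \operatorname{dist}(x,Y)\ge\rho_j/2\}$, convolved with a standard mollifier of radius $\rho_j/4$. Then $\chi_j\ge0$ vanishes near $Y$ and equals $1$ where $\operatorname{dist}(x,Y)\ge\rho_j$. Its derivatives of order $i$ are bounded by $C_i\rho_j^{-i}$. For each $i$, the numbers

$$\alpha_j\rho_j^{-i}=2^{-j\beta_j(\beta_j-i)}$$

are summable. Hence $\varphi=\sum_j\alpha_j\chi_j$ is $C^\infty$ and vanishes on $Y$ together with all its derivatives.

(b) Let $2^{-j-1}<\sigma\le2^{-j}$. The point $y(\sigma)$ has cost $f(y(\sigma))$ in (13). Any feasible $x$ whose cost is no larger satisfies

$$v(\sigma)\le f(x)\le f(y(\sigma)),\qquad\varphi(x)\le\delta(\sigma)<\alpha_j.\tag{15}$$

In particular, $\operatorname{dist}(x,Y)<\rho_j$. These points form a nonempty compact set, so (13) has solutions.

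(c) Let $x(\sigma)$ solve (13). Since $\rho_j\le(2\sigma)^{\beta_j}$, there is $\tau=\tau(\sigma)\in(0,\sigma_0]$ such that $x(\sigma)-y(\tau)$ is flat. By (15), $f(y(\tau))-f(y(\sigma))$ is flat as well. Then (14) gives $\tau=O(\sigma)$.

Put $s=\tau^{1/N}$ and $t=\sigma^{1/N}$. By (9), $f(\gamma(s))-f(\gamma(t))$ is flat. Near $0$, we can write $f\circ\gamma=ch^\nu$, where $h$ is smooth, $h(0)=0$, and $h'(0)=1$. As $h(s),h(t)\ge0$,

$$|h(s)-h(t)|^\nu\le|h(s)^\nu-h(t)^\nu|.$$

It follows that $s-t$ is flat. Hence $x(\sigma)-\gamma(t)$ is flat, and $x(\sigma)\sim\xi$. □

**Remark 4.1.**

(i) Under the hypotheses of Theorem 4.2, consider all $C^\infty$ programs that have Taylor series $\hat f,\hat g$ and satisfy $(\mathrm H_m)$. The limit points of $\sigma^{-1/m}x(\sigma)$ for their exact solutions fill exactly $D_\infty$. Each element of $D_\infty$ is a true limit for one of these programs.

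(ii) Suppose, in Theorem 4.1, that (1) holds and that (5) holds with $\ell=m$. Then $v(\sigma)\le O(\sigma)$, by the proof of Lemma 2.3. Since $\theta_{2m-1}=1$, Theorem 3.1(iii) and (5) show that $D_{2m-1}$ is bounded. Consequently, $D_k=D_\infty$ for all large $k$.

(iii) For $C^\infty$ data satisfying the hypotheses of Theorem 3.3 of Ref. 6, we have $\hat v\ne0$ because $a<0$. Both preceding remarks then apply, with $m=2$.

## 5. Examples

The first example satisfies the hypotheses of Ref. 6 and has parasitic solutions. The second satisfies neither (1) nor (2). The third shows that the assumption $u\notin\Sigma_m$ cannot be dropped.

**Example 5.1.** For an integer $s\ge2$, consider

$$\min\ x_1+x_2^{2s}-2s\,x_1^{2s}x_2,\quad\text{s.t. } x_1^2\le\sigma,\quad x_2^2\le\sigma.$$

Here $u=(1,1)$, $\Lambda_1=\emptyset$, and (1), (2), $(\mathrm H_2)$ hold. Problem (8) gives $D_2=\{-1\}\times[-1,1]$. The cost increases with $x_1$ near $0$, so $x_1=-\sigma^{1/2}$ at the optimum. Minimizing over $x_2$, we find

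$$x(\sigma)=\big(-\sigma^{1/2},\ \sigma^{s/(2s-1)}\big),\qquad v(\sigma)=-\sigma^{1/2}-(2s-1)\sigma^{2s^2/(2s-1)}.$$

The best paths with first term $\sigma^{1/2}(-1,d_2)$, $0<|d_2|\le1$, miss the optimal value by $(d_2^{2s}+o(1))\sigma^s$. Therefore $D_k=D_2$ for $k\le2s$, while

$$D_k=D_\infty=\{(-1,0)\},\qquad k\ge2s+1.$$

Thus neither the denominator $N$ in Theorem 4.1(i) nor the order $k$ in Theorem 4.1(iii) can be bounded in terms of $n,p,m$.

Now replace the cost by $x_1+\psi(x_1)x_2$, where

$$\psi(t)=e^{-1/t^2}\sin(1/t),\qquad\psi(0)=0.$$

The rescaled solutions have both $(-1,1)$ and $(-1,-1)$ as limit points. Exact solutions therefore need not have a first term, even when the value has a complete expansion.

**Example 5.2.** Consider

$$\min\ -x_1,\quad\text{s.t. } x_1^3+h_1(x)\le u_1,\quad x_2^2-x_1^3+h_2(x)=u_2,$$

where $h$ is any $C^\infty$ map with $h(x)=O(\|x\|^4)$ at $0$ and $|h_1|+|h_2|\le(|x_1|^3+x_2^2)/4$ everywhere. No direction satisfies (1), and (2) fails at $d=(1,0)$.

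Take $m=3$. To locate $\Sigma_3$, we may set $h=0$. If $\sigma_j^{-1/3}x_1^j\to d$ and $\lambda^j\to\lambda$ in (3), then

$$d^2(\lambda_1-\lambda_2)=0,\qquad\lambda_1(d^3-u_1)=0,\qquad\lambda_2(d^3+u_2)=0.$$

Hence $\Sigma_3\subset\{u;\ u_1u_2(u_1+u_2)=0\}$.

Let $u=(1,1)$. The arcs $(\sigma^{1/3},\pm\sqrt2\,\sigma^{1/2})$ solve $\mathrm{SP}_3(u)$, and $D_3=\{(1,0)\}$. Every optimal arc contains the exponent $1/2$, so multiples of $1/m$ would not suffice. By Lemma 2.2, $F(\sigma u)\ne\emptyset$ for small $\sigma$. Its points satisfy $|x_1|^3+x_2^2\le8\sigma$, so $(\mathrm H_3)$ holds. Theorems 3.1 and 4.1 show that every selection of solutions satisfies

$$x(\sigma)=\sigma^{1/3}(1,0)+o(\sigma^{1/3}),$$

and that $v$ has a complete Puiseux expansion beginning with $-\sigma^{1/3}$.

**Example 5.3.** With $\psi$ as in Example 5.1, consider

$$\min\ x_1,\quad\text{s.t. } x_1^2\le\sigma,\quad x_2=\sigma,\quad x_1\psi(x_2)=0.$$

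The data are $C^\infty$, $u=(1,1,0)$, and both (2) and $(\mathrm H_2)$ hold. However, $v(\sigma)=-\sigma^{1/2}$ when $\psi(\sigma)=0$, and $v(\sigma)=0$ otherwise. Thus $\sigma^{-1/2}v(\sigma)$ has no limit. This direction belongs to $\Sigma_2$, as one sees by taking $x^j=(0,\sigma_j)$ and $\lambda^j=(0,0,1)$ in (3).
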